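# Only Moments Generalize: The Sample Complexity of Distributional Off-policy Evaluation under Any Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional off-policy evaluation (OPE) is implemented with particles, quantiles or categorical probabilities, while its consistency guarantees on large state spaces require a model of the entire return distribution. We ask what can be learned when the model is correct only about the quantities it represents. For every representation and every continuous feature of a bounded, possibly multivariate return, we determine how the minimax sample size grows with the number $S$ of state-action pairs. There are exactly three cases. The sample size is bounded if the feature is a function of the leading moments that the representation determines. It is of order $S/\log S$ if the feature is a function of the representation but not of those moments, and of order $S$ otherwise. In particular, estimating a policy's value with a correct quantile model takes the same order of data as estimating it with no model. For the standard representations, trajectory segments of any fixed length $m$ leave a nearly linear barrier. With $k$ particles, the irreducible inaccuracy is of order $\min\{1,1/(k(1-\gamma^m))\}$.

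## 1 INTRODUCTION

Distributional reinforcement learning (DRL) estimates the law of the discounted return (Bellemare et al., 2017). In distributional OPE, this must be done for a target policy from a fixed set of transitions. When state-action pairs far outnumber the observations, a model has to carry information from visited pairs to unvisited ones.

Guarantees for fitted methods assume a model that is closed under the distributional Bellman operator (Wu et al., 2023; Hong et al., 2025). Hong, Qi and Wong (2024) weakened this completeness assumption to realizability, for tabular problems and for deterministic transitions. They also stressed that a distributional model can be misspecified even in a tabular problem. Their multi-step estimators therefore target the best approximation within the model. That analysis is tabular, and they suggested trajectory data as the route to larger spaces.

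### 1.1 Realizability Of A Representation

One kind of misspecification is built into practical DRL. A network that outputs five particles, as in the experiments of Hong et al. (2024), will almost never equal the return distribution. At best it outputs the *right five particles* at every state-action pair. The same is true of quantiles (Dabney et al., 2018), categorical probabilities and expectiles.

This best case is the natural counterpart of $Q$-function realizability. For the mean, realizability and strong coverage permit sample sizes that do not depend on the state space (Xie and Jiang, 2021). We determine exactly when the same holds for other representations, and what the cost is when it fails.

### 1.2 Bellman Closedness And Statistical Learnability

Rowland et al. (2019) proved that a finite family of expectations admits an exact Bellman recursion only if it spans the first few moments. Marthe et al. (2023) studied the corresponding planning question, and Cho et al. (2025) added a requirement of unbiased updates. In tabular problems, Bringas Miranda et al. (2026) showed that $k$ moments give Wasserstein error $O(1/k)$, while quantile dynamic programming can lose a further factor $1/(1-\gamma)$. Cheng and Zhang (2026) studied estimation of the projected quantile fixed point.

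The negative results in this line concern algorithms that store and update only the representation. They are not statistical obstructions, since a tabular plug-in estimator is consistent for every continuous feature of the return. We place no restriction on the estimator. The representation limits only what is assumed about the environment.

### 1.3 Lower Bounds Without Completeness

Foster et al. (2022) and Jia et al. (2024) proved lower bounds for value estimation by hiding different kinds of states behind equal values. We borrow that device. Their instances rely on coverage weaker than that of Xie and Jiang (2021). Ours satisfy the strong coverage condition, under which a realizable $Q$-function is easy to learn.

The order $S/\log S$ comes from methods for estimating unseen species (Valiant and Valiant, 2011; Orlitsky et al., 2016; Wu and Yang, 2019). Zeng et al. (2024) used such methods for treatment effects.

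### 1.4 Summary

We make three contributions, which Table 1 places in context. (1) We classify all pairs of a representation and a continuous target, with matching upper and lower bounds in $S$ (Section 2). (2) We give an estimator for the favorable case on general spaces with stochastic transitions (Section 3). (3) We extend the lower bound to multi-step data and find the irreducible inaccuracy of particle models (Section 4).

**Table 1.** Scope of impossibility results.

| Work | Applies to | Representation | Conclusion |
|---|---|---|---|
| Rowland et al. (2019) | exact recursions | finitely many expectations | only moments are closed |
| Cho et al. (2025) | unbiased exact recursions | finite-dimensional | only moments qualify |
| Bringas Miranda et al. (2026) | quantile dynamic programming | quantiles | extra horizon factor |
| Foster et al. (2022) | all estimators | the mean | hard under weak coverage |
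| **This paper** | all estimators | arbitrary | exact order in $S$ under strong coverage |

## 2 OFF-POLICY EVALUATION UNDER A REPRESENTATION

### 2.1 Background

Write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. From $x$, the environment and the target policy $\pi$ produce a reward $R\in\mathbb R^d$ and either a next pair $X'$ or termination, written $X'=\dagger$.

Fix $\gamma\in(0,1)$ and a compact convex set $K\subset\mathbb R^d$ with nonempty interior and diameter one. We normalize rewards so that $R\in(1-\gamma)K$ on non-terminal transitions and $R\in K$ on terminal ones. A terminal payoff $z$ is equivalent to receiving $(1-\gamma)z$ forever. All returns then lie in $K$. Let $\mathcal P$ be the set of laws on $K$, which is compact under the Wasserstein metric $\mathbb W_1$.

For $\Upsilon\in\mathcal P^{\mathcal X}$, let $\Psi_\Upsilon(r,x')$ be the law of $r+\gamma Z$ with $Z\sim\Upsilon(x')$, and put $\Psi_\Upsilon(r,\dagger)=\delta_r$. The return distributions $\Upsilon_\pi$ solve $\Upsilon=\mathcal T^\pi\Upsilon$, where
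$$\mathcal T^\pi\Upsilon(x)=\mathbb E\{\Psi_\Upsilon(R,X')\mid X=x\}.$$

We observe $N$ independent copies of $(X,R,X')$, where $X$ follows an unknown distribution $b_\mu$. The action in $X'$ can be drawn from $\pi$ by the statistician. We use the coverage condition of Hong et al. (2024), applied to non-terminal transitions.

**Assumption 2.1 (Coverage).** For a known $C\ge1$, we have $\mathbb P(X'\in E\mid X=x)\le C\,b_\mu(E)$ for all $x$ and all measurable $E\subset\mathcal X$.

A *representation* is any map $\psi$ defined on $\mathcal P$. It need not be linear, continuous or finite-dimensional. A *model* is a finite family $\{\Upsilon_\theta:\theta\in\Theta\}\subset\mathcal P^{\mathcal X}$.

**Assumption 2.2 ($\psi$-realizability).** Some $\theta_*\in\Theta$ satisfies $\psi\{\Upsilon_{\theta_*}(x)\}=\psi\{\Upsilon_\pi(x)\}$ for all $x$.

Taking $\psi$ to be the mean gives $Q$-function realizability. Taking the identity gives distributional realizability.

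On $K=[0,1]$, let $\psi_k(\nu)$ place equal masses at the quantiles of $\nu$ of levels $(2i-1)/(2k)$, $i\le k$. This rounds the distribution function to the nearest multiple of $1/k$. Hence $\psi_k(\nu)$ is a best $k$-particle approximation in the energy distance $\mathcal E(\nu,\nu')=2\int(F_\nu-F_{\nu'})^2$, and $\mathbb W_1\{\psi_k(\nu),\nu\}\le1/(2k)$.

### 2.2 Sample Complexity

A *target* is a continuous map $\varphi$ from $\mathcal P$ to a metric space $(\mathcal Y,d_{\mathcal Y})$. Examples are the mean, the variance, conditional value-at-risk (CVaR), and the distribution itself. An estimate $\hat\varphi:\mathcal X\to\mathcal Y$ has the expectation-extended inaccuracy
$$\mathbb E_{X\sim b_\mu}\,d_{\mathcal Y}\big[\hat\varphi(X),\varphi\{\Upsilon_\pi(X)\}\big].\tag{1}$$

Let $N^*(S)=N^*(S;\epsilon,M,C)$ be the smallest $N$ with the following property. For every $\mathcal X$ with $|\mathcal X|\le S$ and every model with $|\Theta|\le M$, some estimator has inaccuracy at most $\epsilon$ with probability at least $3/4$, whenever Assumptions 2.1 and 2.2 hold. Our question is:

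> *For which targets does a correct representation free the sample size from the size of the state space?*

### 2.3 The Trichotomy

Call a linear space $\mathcal V$ of polynomials on $\mathbb R^d$ *invariant* if $q\in\mathcal V$ implies $q(u+t\,\cdot)\in\mathcal V$ for all $u\in\mathbb R^d$ and $t>0$. The *$\mathcal V$-moments* of $\nu$ are the integrals $\int q\,\mathrm d\nu$ with $q\in\mathcal V$.

Let $\mathcal V_\psi$ be the largest invariant space whose moments are functions of $\psi(\nu)$. It exists, being the sum of all such spaces. For $d=1$, it consists of the polynomials of degree at most
$$\kappa(\psi)=\sup\{j\ge0:\text{the first $j$ moments of $\nu$ are functions of }\psi(\nu)\}.$$

The following theorem is proved in Appendices A.2–A.5.

**Theorem 2.3 (Trichotomy).** Let $\psi$ be any representation and $\varphi$ any target. There is $\epsilon_0>0$ such that the following holds for all $\epsilon\in(0,\epsilon_0]$, $M\ge2$ and $C\ge1$.

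(i) If $\varphi$ is a function of the $\mathcal V_\psi$-moments, then
$$\sup_S N^*(S)\le \frac{A\,C\log M}{(1-\gamma)^2},$$
where $A$ depends only on $\psi$, $\varphi$ and $\epsilon$.

(ii) If $\varphi$ is a function of $\psi$ but not of the $\mathcal V_\psi$-moments, then $N^*(S)\asymp S/\log S$.

(iii) If $\varphi$ is not a function of $\psi$, then $N^*(S)\asymp S$.

Here $\asymp$ refers to $S\to\infty$ with all other quantities fixed.

Order $S$ is attainable without any model. Outside case (i), a correct model with only two candidates therefore saves at most a logarithmic factor. Table 2 lists the standard representations.

**Table 2.** Examples of targets in each case, for $K=[0,1]$.

| Representation | $\kappa$ | Bounded | $S/\log S$ | $S$ |
|---|---|---|---|---|
| $k$ particles or quantiles | 0 | constants only | best approximation (Corollary 2.6) | mean, variance |
| Categorical, $k\ge3$ atoms including 0 and 1 | 1 | mean | the $k$ probabilities | variance |
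| Finitely many expectiles, including the mean | 1 | mean | the other expectiles | variance |
| First $k$ moments | $k$ | their continuous functions | none | moment $k+1$ |

To check the first row, note that $\delta_0$ and $\mathrm{Bernoulli}(1/(3k))$ have the same $k$ quantiles. For the next two, start from the uniform law and take an interval containing no atom of the grid, or none of the expectiles. Collapsing its mass to its midpoint preserves the representation and lowers the variance.

For a multivariate example, let $\psi$ record every coordinate marginal in full. Then $\mathcal V_\psi$ consists of sums of univariate polynomials, so the covariances fall in case (iii).

The barrier remains when only one distribution is to be evaluated, as in the marginal criterion of Wu et al. (2023). Both corollaries below are proved in Appendix A.6.

**Corollary 2.4 (Marginal inaccuracy).** Suppose the goal is to estimate $\varphi(\int\Upsilon_\pi\,\mathrm d\mu_0)$ for a known initial distribution $\mu_0\le Cb_\mu$. In case (i), the sample complexity is bounded in $S$. Otherwise it is $\asymp S/\log S$ for all small $\epsilon$ and large $C$, and this order is attained without using the model.

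The next example shows the mechanism.

**Example 2.5.** There are two start states $u_\pm$ and many hidden states, at which the episode ends. A hidden state of type $+$ pays 1 with probability $1/(3k)$ and 0 otherwise. One of type $-$ pays 0. All $k$ particles equal zero at both types, so a correct model reveals nothing about types.

With probability $1/4$, state $u_a$ moves to a hidden state with zero reward. That state has type $\sigma a$ with probability $3/4$, where $\sigma\in\{\pm1\}$ is unknown. Otherwise $u_a$ terminates, paying $\gamma$ with conditional probability $11/(18k)$ and 0 with the rest. Its return equals $\gamma$ with probability $(24+\sigma a)/(48k)$. Its top particle is therefore $\gamma$ or 0, according to the sign of $\sigma a$.

To learn $\sigma$, one must observe the same hidden state being entered and being left. A small fraction of heavier hidden states can cancel the information in these coincidences until $N$ is of order $S/\log S$.

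This settles the cost of the best-approximation problem of Hong et al. (2024) for finite particle models.

**Corollary 2.6 (Best approximation).** Consider $k$-particle models with $|\Theta|\le M$, where $M\ge2$, under Assumption 2.1. Let $0<\epsilon<\gamma/(24k^2)$, and write $\bar{\mathcal E}$ for the $b_\mu$-average of $\mathcal E$. The sample complexity of finding $\hat\theta$ with
$$\bar{\mathcal E}(\Upsilon_{\hat\theta},\Upsilon_\pi)\le\min_{\theta\in\Theta}\bar{\mathcal E}(\Upsilon_\theta,\Upsilon_\pi)+\epsilon$$
is $\asymp S/\log S$, whether or not $\psi_k$-realizability is assumed.

**Remark 2.7.** The $S/\log S$ lower bound also holds for on-policy data, with $C$ independent of $S$. For finite-dimensional $\psi$, it also holds for a class of bounded dimension that contains $\psi\circ\mathcal T^\pi\Upsilon$ for *every* $\Upsilon$. This is completeness at the level of the representation, in the sense of Cho et al. (2025). See Appendix A.6.

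**Remark 2.8.** These are worst-case statements. They leave room for additional structure, such as smooth or deterministic dynamics. The constant $\epsilon_0$ is not explicit in general. Section 4.2 quantifies the unavoidable error for particles.

## 3 MOMENT BELLMAN RESIDUAL MINIMIZER

### 3.1 Estimated Residual

In this section $\mathcal X$ may be any standard Borel space. For an invariant $\mathcal V$, let $\mathcal G$ be the uniform closure of the members of $\mathcal V$ that are 1-Lipschitz on $K$. Define
$$\eta_{\mathcal V}(\nu,\nu')=\max_{f\in\mathcal G}\int f\,\mathrm d(\nu-\nu').$$
This pseudometric vanishes exactly when the $\mathcal V$-moments agree. It is at most $\mathbb W_1$, with equality when $\mathcal V$ contains all polynomials. We write $\bar\eta_{\mathcal V}$ for its expectation extension.

A squared Bellman residual cannot in general be estimated from one transition per pair. We use a linear residual instead. Following Yatracos (1985) and Xie and Jiang (2021), we build it from pairs of candidates. For $\theta,\theta'\in\Theta$, put
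$$h_{\theta\theta'}(x)=\eta_{\mathcal V}\{\Upsilon_\theta(x),\Upsilon_{\theta'}(x)\},$$
and let $f^x_{\theta\theta'}\in\mathcal G$ attain this maximum. A measurable choice exists because $\mathcal G$ is compact modulo constants.

Let $I_{\theta\theta'}$ index the $n=\lfloor N/(2C)\rfloor$ observations with the largest values of $h_{\theta\theta'}(X_i)$, with ties broken at random. Define
$$\hat F(\theta,\theta')=\frac1n\sum_{i\in I_{\theta\theta'}}\int f^{X_i}_{\theta\theta'}\,\mathrm d\big\{\Upsilon_\theta(X_i)-\Psi_{\Upsilon_\theta}(R_i,X_i')\big\},\qquad
\hat\theta\in\arg\min_{\theta}\max_{\theta'}\hat F(\theta,\theta').\tag{2}$$

The selection of observations is what makes this work. By Assumption 2.1, no transition leads to a larger average disagreement than the one in the top $1/C$ fraction of $b_\mu$. On that fraction, discounting forces the wrong candidate to have a positive residual.

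### 3.2 Statistical Error Bound

**Theorem 3.1.** Suppose Assumption 2.1 holds, and some $\theta_*\in\Theta$ satisfies $\eta_{\mathcal V}\{\Upsilon_{\theta_*}(x),\Upsilon_\pi(x)\}\le\varepsilon_{\rm app}$ for all $x$. For $N\ge2C$, with probability at least $1-\delta$,
$$\bar\eta_{\mathcal V}(\Upsilon_{\hat\theta},\Upsilon_\pi)\le\frac1{1-\gamma}\left\{5\varepsilon_{\rm app}+6\sqrt{\frac{C\log(3|\Theta|/\delta)}N}\right\}.$$

Under Assumption 2.2, the choice $\mathcal V=\mathcal V_\psi$ gives $\varepsilon_{\rm app}=0$. Infinite models can be handled by applying the theorem to a finite net. The estimator enumerates pairs of candidates, so the guarantee is statistical rather than computational.

**Corollary 3.2.** Let $K=[0,1]$, and suppose Assumptions 2.1 and 2.2 hold with $\psi$ the first $k$ moments. For a universal constant $c$, with probability at least $1-\delta$,
$$\overline{\mathbb W}_1(\Upsilon_{\hat\theta},\Upsilon_\pi)\le\frac ck+\frac{12}{1-\gamma}\sqrt{\frac{C\log(3|\Theta|/\delta)}N}.$$

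Both results are proved in Appendix A.1. The approximation term has no horizon factor, as in the tabular result of Bringas Miranda et al. (2026).

## 4 MULTI-STEP SETTINGS

Now let each observation be a segment of $m$ consecutive transitions, started from $b_\mu$ and stopped at termination. We allow the segment to follow the target policy, so no importance weights are needed. Write $N_m^*(S)$ for the resulting sample complexity.

### 4.1 Fixed Step Levels Do Not Remove The Barrier

For $z\in K$, put $g_z(y)=(1-\gamma)z+\gamma y$, and let $g_z^j$ be its $j$-th iterate. Fix any $z_0\in K$ and define
$$\psi^{[D]}(\nu)=\big(\psi\{(g_{z_0}^{j})_\#\nu\}\big)_{j=0}^{D-1}.$$

**Theorem 4.1.** Let $m,J\ge1$ and $D=mJ$. If $\varphi$ is not a function of the $\mathcal V_{\psi^{[D]}}$-moments, then
$$N_m^*(S)\gtrsim S^{J/(J+1)}$$
for all small $\epsilon$, large $C$ and $M\ge2$. This holds even when $b_\mu$ is known, and also for the marginal criterion.

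The proof is in Appendix B.1. Quantiles, expectiles and moments of $(g_{z_0})_\#\nu$ are functions of those of $\nu$. For the categorical representation, take $z_0$ inside a bin and compare laws supported in that bin. Thus $\kappa(\psi^{[D]})=\kappa(\psi)$ in every row of Table 2. No fixed step level adds a target to the bounded column, and the exponent can be brought arbitrarily close to one.

More generally, let $\psi:\mathcal P\to\mathbb R^k$ be continuous. Then $\dim\mathcal V_{\psi^{[D]}}\le kD+1$. Otherwise these moments would separate all laws on some $kD+2$ points. The map $\psi^{[D]}$ would then embed a $(kD+1)$-dimensional simplex in $\mathbb R^{kD}$, contradicting the Borsuk–Ulam theorem. Hence a target that is not a function of finitely many moments, such as CVaR, is hard for every such representation at every step level.

### 4.2 Irreducible Inaccuracy Of Particle Models

Let $\epsilon_*$ be the infimum of the accuracies $\epsilon$ for which $\sup_SN_m^*(S)<\infty$ for all $M$ and $C$.

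**Theorem 4.2.** Let $K=[0,1]$ and $\psi=\psi_k$. Let the target be either the mean or the distribution under $\mathbb W_1$. For all $k$, $m$ and $\gamma$,
$$\frac1{1536}\min\left\{1,\frac1{k(1-\gamma^m)}\right\}\le\epsilon_*\le\frac52\min\left\{1,\frac1{k(1-\gamma^m)}\right\}.$$

The proof is in Appendix B.2, and the constants are not optimized. For $m=1$, the horizon factor known for quantile dynamic programming is thus unavoidable for *every* estimator. If $k\le1/(1-\gamma)$, a constant fraction of the return range is lost even for the mean. With $k$ moments instead, the mean has no irreducible error and the distribution has error $O(1/k)$.

## A PROOFS FOR SECTIONS 2 AND 3

Auxiliary notation is local to each proof. All lower-bound instances have a single action.

### A.1 Proofs Of Theorem 3.1 And Corollary 3.2

Put $\iota=\log(3|\Theta|/\delta)$ and $\varepsilon=\varepsilon_{\rm app}$. Since $\eta_{\mathcal V}\le1$, we may assume $N\ge36C\iota$. Then $n\ge N/(4C)$ and $u:=\sqrt{2\iota/n}\le3\sqrt{C\iota/N}$.

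**Population residuals.** If $f\in\mathcal G$ and $r\in(1-\gamma)K$, invariance gives $\gamma^{-1}f(r+\gamma\,\cdot)\in\mathcal G$. Therefore
$$\eta_{\mathcal V}\{\Psi_\Upsilon(r,x'),\Psi_{\Upsilon'}(r,x')\}\le\gamma\,\eta_{\mathcal V}\{\Upsilon(x'),\Upsilon'(x')\},\tag{3}$$
and the left side is zero at $x'=\dagger$.

Let $\xi(\Upsilon,f)=\int f\,\mathrm d\{\Upsilon(X)-\Psi_\Upsilon(R,X')\}\in[-1,1]$. For any $f^X\in\mathcal G$, the Bellman equation gives $\mathbb E\{\xi(\Upsilon_\pi,f^X)\mid X\}=0$. By (3),
$$\big|\mathbb E\{\xi(\Upsilon_{\theta_*},f^X)\mid X\}\big|\le2\varepsilon.\tag{4}$$

Fix $\theta$ and write $h=h_{\theta\theta_*}$, with $h(\dagger)=0$. Let $t_\theta(v)$ be the average of $h$ over its top $v$-fraction under $b_\mu$. This function is non-increasing, and $t_\theta(1)=\mathbb Eh(X)$. Moreover, $t_\theta(1/C)$ is the maximum of $\int h\,\mathrm d\lambda$ over measures $\lambda\le Cb_\mu$ of mass at most one. Assumption 2.1 thus gives $\mathbb E\{h(X')\mid X\}\le t_\theta(1/C)$. Combining this with (3) and (4),
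$$\mathbb E\{\xi(\Upsilon_\theta,f^X_{\theta\theta_*})\mid X\}\ge h(X)-\gamma\,t_\theta(1/C)-2\varepsilon.\tag{5}$$

**Sampling.** For a given pair of candidates, let $V_i$ be the randomized upper-tail rank of $h_{\theta\theta'}(X_i)$ under $b_\mu$. The $V_i$ are independent and uniform. Given that their $(n+1)$-th smallest value is $v$, the selected observations form an independent sample from the law conditioned on $V<v$. Also,
$$\mathbb P(v>1/C)=\mathbb P\{\mathrm{Bin}(N,1/C)\le n\}\le e^{-N/(8C)}\le e^{-\iota}.$$

Apply Hoeffding's inequality conditionally, and take a union bound over $3|\Theta|$ events. By (4) and (5), with probability at least $1-\delta$, every $\theta$ satisfies
$$\hat F(\theta_*,\theta)\le2\varepsilon+u,\qquad \hat F(\theta,\theta_*)\ge(1-\gamma)\,t_\theta(1/C)-2\varepsilon-u.$$
The definition of $\hat\theta$ gives $(1-\gamma)t_{\hat\theta}(1/C)\le4\varepsilon+2u$. Since $\bar\eta_{\mathcal V}(\Upsilon_{\hat\theta},\Upsilon_\pi)\le t_{\hat\theta}(1/C)+\varepsilon$, the theorem follows.

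**The corollary.** It suffices to show $\mathbb W_1\le2\eta_{\mathcal V}+c/k$ when $\mathcal V$ consists of the polynomials of degree at most $k$. Extend a 1-Lipschitz $f$ to $\mathbb R$. Convolve $\vartheta\mapsto f(\frac12+\cos\vartheta)$ with a Jackson kernel of degree at most $k$. This kernel is even and nonnegative, with first absolute moment $O(1/k)$.

The result has the form $q(\frac12+\cos\vartheta)$ with $q\in\mathcal V$. It is 1-Lipschitz in $\vartheta$, and $\sup_K|f-q|=O(1/k)$. Since $|\sin\vartheta|\ge\sqrt3/2$ at the points of $K$, the polynomial $q$ is 2-Lipschitz there. ∎

### A.2 Upper Bounds In Theorem 2.3

Suppose $\varphi$ is a function of the $\mathcal V$-moments. For any $\epsilon'>0$, the continuous function $\eta_{\mathcal V}$ is positive on the compact set of pairs with $d_{\mathcal Y}\{\varphi(\nu),\varphi(\nu')\}\ge\epsilon'$. Hence, for some finite $A_{\epsilon'}$,
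$$d_{\mathcal Y}\{\varphi(\nu),\varphi(\nu')\}\le\epsilon'+A_{\epsilon'}\,\eta_{\mathcal V}(\nu,\nu').\tag{6}$$
With Theorem 3.1, this proves case (i). For every target, (6) also holds with $\mathbb W_1$ in place of $\eta_{\mathcal V}$.

Below, $w_l$ denotes the largest expected $\mathbb W_1$ error of an empirical measure based on at least $l$ draws from a law on $K$. Compactness of $K$ gives $w_l\to0$.

**Order $S$.** We use a splitting-based operator, as in Hong et al. (2024). Split the data into $T$ folds of size $n$, and start from any $\Upsilon_0$. Let $\Upsilon_j(x)$ average $\Psi_{\Upsilon_{j-1}}$ over the $n_x$ transitions from $x$ in fold $j$. It is arbitrary if $n_x=0$.

This average is the conditional mean of an empirical measure of $n_x$ draws from $\mathcal T^\pi\Upsilon_{j-1}(x)$. By convexity, its expected error is at most $w_l+\mathbb P(n_x<l)$. Furthermore,
$$\sum_xb_\mu(x)\,\mathbb P(n_x<l)\le l\sum_xb_\mu(x)\,\mathbb E\frac1{1+n_x}\le\frac{lS}n.$$
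Started from $b_\mu$, the law of the pair at any later time is at most $Cb_\mu$. Iterating (3) gives
$$\mathbb E\,\overline{\mathbb W}_1(\Upsilon_T,\Upsilon_\pi)\le\gamma^T+\frac C{1-\gamma}\Big(w_l+\frac{lS}n\Big).$$
Take $T$, $l$ and $n/S$ to be large constants. Then (6) and Markov's inequality give $N^*(S)=O(S)$ in all three cases.

**Order $S/\log S$.** The next lemma uses signed weights in the spirit of Orlitsky et al. (2016).

**Lemma A.1.** Fix $l,T,C$ and $\epsilon$, and suppose Assumption 2.1 holds. Let $F\in[-1,1]$ be a known function of a start $X\sim\mu_0\le Cb_\mu$ and of $l$ independent $T$-step rollouts from $X$. Then $\mathbb EF$ can be estimated within $\epsilon$ from $O(S/\log S)$ transitions and draws from $\mu_0$. The failure probability tends to zero as $S\to\infty$, uniformly over instances.

*Proof.* The rollouts have $H=lT$ transition slots. Assign to each slot an independent fold of size $\mathrm{Poisson}(n)$, where $n=\lceil AS/\log S\rceil$. With probability tending to one, this uses at most $2Hn$ transitions. The counts $n_j(x)$ of transitions from $x$ in fold $j$ are independent $\mathrm{Poisson}(nb_\mu(x))$ variables.

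Put $r=(\log S)/(10H)$ and $a(i)=1-(-r)^i/i!$. Then $a(0)=0$, $|a(i)|\le1+e^r$, and
$$\mathbb E\,a(\mathrm{Poisson}(\lambda))=1-e^{-\lambda}J_0(2\sqrt{r\lambda}).\tag{7}$$
The Bessel function $J_0$ is bounded by one in absolute value and vanishes at infinity.

A *run* draws $X\sim\mu_0$ and simulates the rollouts, starting with weight one. When slot $j$ needs a transition from $x$, the run picks one uniformly from those in fold $j$ and multiplies its weight by $a(n_j(x))$. If none exists, it stops with weight zero. Its output $Y$ is the weight times $F$, so $|Y|\le2^HS^{1/10}$. The estimator averages $n$ runs on the same folds.

Call $x$ *heavy* if $b_\mu(x)>S^{-1/2}$. With probability tending to one, all counts at heavy pairs exceed $S^{1/4}$. We condition on such values of these counts.

*Bias.* Independence of the folds gives $\mathbb EY=\mathbb E\{F\prod_j\omega_j(X_j)\}$ under true rollouts. Here $X_j$ is the pair at slot $j$, and unused slots contribute a factor one. The factor $\omega_j(x)$ equals $a(n_j(x))=1+o(1)$ at heavy pairs, and is given by (7) elsewhere.

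Fix $\epsilon'>0$. If $b_\mu(x)\ge\epsilon'/S$, then $rnb_\mu(x)\ge A\epsilon'/(10H)$. For large $A$ and $S$, this gives $|1-\omega_j(x)|\le\epsilon'$. Each $X_j$ has law at most $Cb_\mu$, so it falls among the remaining pairs with probability at most $C\epsilon'$. Since $|\omega_j|\le2$, the bias is at most $2^HH(C+1)\epsilon'$. Choose $\epsilon'$ to make this at most $\epsilon/2$.

*Variance.* Couple a second run with a copy that uses fresh data and the same heavy counts. The copy is independent of the first run. It agrees with the second run unless, at some slot, it uses the same non-heavy pair as the first run, or the same transition index at the same heavy pair. This has probability at most $H(CS^{-1/2}+S^{-1/4})$. The variance of the average is therefore
$$O\{S^{1/5}(n^{-1}+S^{-1/4})\}=o(1).$$
Chebyshev's inequality finishes the proof. ∎

Let $\hat\nu$ be the empirical law of the $l$ rollout returns, where unfinished rollouts are completed by a fixed payoff in $K$. Then $\mathbb E\,\mathbb W_1\{\hat\nu,\Upsilon_\pi(X)\}\le w_l+\gamma^T$. Put
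$$F_\theta=d_{\mathcal Y}[\varphi\{\Upsilon_\theta(X)\},\varphi(\hat\nu)].$$
By (6), for large $l$ and $T$, the mean $\mathbb EF_\theta$ is within $\epsilon/4$ of the inaccuracy (1) of candidate $\theta$.

These functions are bounded, so Lemma A.1 estimates all $M$ means within $\epsilon/4$. The starts are taken from a separate part of the data. In case (ii), candidate $\theta_*$ has inaccuracy zero. The candidate with the smallest estimate thus has inaccuracy at most $\epsilon$. ∎

### A.3 Finding Two Confusable Distributions

The lower bound needs two laws that $\psi$ confuses, but whose difference changes $\varphi$ at an earlier state. We view signed measures on $K$ as the dual of $C(K)$. The first lemma adapts an argument of Dubra et al. (2004).

Write $\tau\approx\tau'$ if, for some $\alpha_0>0$,
$$\varphi\{\alpha\tau+(1-\alpha)\rho\}=\varphi\{\alpha\tau'+(1-\alpha)\rho\}\quad\text{for all }\rho\in\mathcal P,\ \alpha\in(0,\alpha_0].\tag{8}$$

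**Lemma A.2.** There is a weak-\* closed linear space $W$ of signed measures such that $\tau\approx\tau'$ if and only if $\tau-\tau'\in W$. Laws whose difference lies in $W$ have the same value of $\varphi$.

*Proof.* Suppose $\tau\approx\tau'$ and $\nu'-\nu=t(\tau'-\tau)$, with $\nu,\nu'\in\mathcal P$ and $t>0$. We claim that $\varphi(\nu)=\varphi(\nu')$. For $e\in(0,1)$ and $j=0,\dots,J$, put
$$\omega_j=(1-e)\{\nu+(j/J)(\nu'-\nu)\}+e\tau.$$
Take $J$ so large that $\alpha=(1-e)t/J\le\min(\alpha_0,e)$. For each $j<J$, there is a law $\rho$ with $\omega_j=\alpha\tau+(1-\alpha)\rho$ and $\omega_{j+1}=\alpha\tau'+(1-\alpha)\rho$. Hence $\varphi(\omega_0)=\varphi(\omega_J)$. Letting $e\to0$ proves the claim.

Put $W=\{t(\tau-\tau'):\tau\approx\tau',\ t\ge0\}$. The claim gives the stated equivalence and the last assertion. It also shows that (8) holds for all $\alpha\in[0,1]$, so $\approx$ is a closed subset of $\mathcal P^2$. This relation is symmetric. It is also convex, as one sees by replacing mixture components one at a time. Thus $W$ is linear.

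Every signed measure of mass zero and norm at most two is a difference of two laws. The ball of radius two in $W$ is therefore $\{\tau-\tau':\tau\approx\tau'\}$, which is weak-\* compact. By the Krein–Šmulian theorem, $W$ is weak-\* closed. ∎

The second lemma is a version, on a convex body, of the description of translation- and dilation-invariant function spaces (see Pinkus, 1996). It uses the Malgrange–Ehrenpreis approximation theorem (Hörmander, 1990, Section 7.6):

> On a convex open set, every smooth solution of a finite constant-coefficient system $p_i(\partial)f=0$ is a locally uniform limit of sums of exponential-polynomial solutions.

**Lemma A.3.** Let $U\subset C(K)$ be a closed linear space with $f\circ g_z\in U$ for all $f\in U$ and $z\in K$. Then $U$ is the closure of an invariant polynomial space.

*Proof.* Take $f\in U$, $\chi\in C_c^\infty(\operatorname{int}K)$ and $t=\gamma^n$. Iterating $g_z$ shows that $f(u+t\,\cdot)\in U$ for all $u\in(1-t)K$. For large $n$, this set contains the support of $\chi$. So $U$ contains
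$$F_t(y)=\int f(u+ty)\chi(u)\,\mathrm du=\int_Kf(u)\chi(u-ty)\,\mathrm du.$$
Taylor expansion of $\chi$ gives $F_t=\sum_{j\le J}t^jq_j+O(t^{J+1})$ uniformly on $K$, where
$$q_j(y)=\frac1{j!}\int_Kf(u)\,(-y\cdot\nabla)^j\chi(u)\,\mathrm du.$$
By induction on $j$, we get $q_j=\lim_{n\to\infty} t^{-j}(F_t-\sum_{i<j}t^iq_i)\in U$.

Let $\mathcal V\subset U$ be the span of these homogeneous polynomials over all $f$, $\chi$ and $j$. The derivative $\partial_iq_j$ is the polynomial $q_{j-1}$ associated with $-\partial_i\chi$. Thus $\mathcal V$ is graded and closed under differentiation, which makes it invariant.

It remains to prove density. Let $\mathcal V_j$ be the degree-$j$ part of $\mathcal V$. Let $I_j$ consist of the homogeneous $p$ of degree $j$ with $p(\partial)\mathcal V_j=0$. For such $p$,
$$0=p(\partial)q_j=\int_Kf\,p(-\partial)\chi\,\mathrm du.$$
So every $f\in U$ solves $p(\partial)f=0$ on $\operatorname{int}K$, in the sense of distributions, for all $p\in\bigcup_jI_j$. By Hilbert's basis theorem, finitely many of these equations imply the rest.

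The equations are homogeneous. Dilating about an interior point and mollifying therefore approximates $f$ uniformly on $K$ by smooth solutions on convex neighborhoods of $K$. By the quoted theorem, entire solutions also approximate $f$.

The real part of each homogeneous Taylor component of an entire solution is again a solution. A component of degree $j$ is annihilated by $I_j$. It lies in $\mathcal V_j$, because the pairing $(p,q)\mapsto p(\partial)q$ is nondegenerate in degree $j$. Hence $f\in\overline{\mathcal V}$. ∎

For $d=1$ the quoted theorem is unnecessary. Either $\mathcal V$ contains all polynomials, or every $f\in U$ satisfies $f^{(j)}=0$ for the first $j$ with $\mathcal V_j=0$.

**Lemma A.4.** Let $D\ge1$, and suppose $\varphi$ is not a function of the $\mathcal V_{\psi^{[D]}}$-moments. Then there are laws $\nu_\pm$ with $\psi^{[D]}(\nu_+)=\psi^{[D]}(\nu_-)$, a point $z\in K$ and an integer $n\ge1$ such that
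$$\Gamma:=(g_z^n\circ g_{z_0}^{D-1})_\#(\nu_+-\nu_-)\notin W.$$

*Proof.* Let $\mathcal D$ be the set of all measures of this form, and let $U\subset C(K)$ be its annihilator. For $z,z'\in K$, convexity gives $g_{z'}\circ g_z^n=g_{z''}^{n+1}$ for some $z''\in K$. Lemma A.3 therefore gives $U=\overline{\mathcal V}$ for an invariant $\mathcal V$.

Composition with $g_z\circ g_{z_0}^{D-1}$ maps $\mathcal V$ onto itself. So laws with equal $\psi^{[D]}$ have equal $\mathcal V$-moments, which means $\mathcal V\subset\mathcal V_{\psi^{[D]}}$.

If two laws have equal $\mathcal V_{\psi^{[D]}}$-moments, their difference annihilates $U$. It therefore lies in the weak-\* closed span of $\mathcal D$. If $\mathcal D$ were contained in $W$, Lemma A.2 would give these laws the same value of $\varphi$, contrary to the hypothesis. ∎

### A.4 The Hard Instances

Take $\nu_\pm$, $z$ and $n$ from Lemma A.4, and put $\beta=1/\{2(n+D)\}$. There are $2n$ *visible* states $u_{a,j}$, with $a\in\{\pm1\}$ and $j\le n$. They are followed by $D$ *hidden* layers, whose states have types $b\in\{\pm1\}$. Each visible state has $b_\mu$-mass $\beta$, and each hidden layer has mass $2\beta$.

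Under hypothesis $\sigma\in\{\pm1\}$, the dynamics are as follows.

1. State $u_{a,1}$ continues with probability $\alpha\le\beta$. Otherwise it terminates with a payoff drawn from $\rho$.
2. For $j\ge2$, state $u_{a,j}$ continues with probability $\beta$. Otherwise it terminates with payoff $z$.
3. Continuing from a visible state gives reward $(1-\gamma)z$ and leads to $u_{a,j+1}$. From $u_{a,n}$ it leads to hidden layer 1, at a state whose type is $\sigma a$ with probability exactly $3/4$.
4. A state in hidden layer $\ell<D$ gives reward $(1-\gamma)z_0$ and moves to a state of the same type in the next layer. A type-$b$ state in layer $D$ terminates with a payoff drawn from $\nu_b$.

The return from $u_{a,1}$ has law $\alpha\tau_{\sigma a}+(1-\alpha)\rho$, where
$$\tau_\pm=(1-\beta^{n-1})\delta_z+\beta^{n-1}(g_z^n\circ g_{z_0}^{D-1})_\#\big(\tfrac34\nu_\pm+\tfrac14\nu_\mp\big).$$
We have $\tau_+-\tau_-=\beta^{n-1}\Gamma/2\notin W$. By Lemma A.2, we can fix $\alpha\in(0,\beta]$ and $\rho$ so that the two possible values of $\varphi$ at $u_{a,1}$ are a distance $\Delta>0$ apart. Any estimate with inaccuracy below $\beta\Delta$ then identifies $\sigma$.

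Let $\Upsilon_\sigma$ equal the true return law under $\sigma$ at visible states. Throughout hidden layer $\ell$, let it equal $(g_{z_0}^{D-\ell})_\#\nu_+$. The model $\{\Upsilon_+,\Upsilon_-\}$ satisfies Assumption 2.2, however the types are arranged. It remains to arrange them so that $\sigma$ cannot be tested.

### A.5 Lower Bounds In Theorem 2.3

**Order $S$ in case (iii).** Choose $\nu_\pm$ with equal $\psi$ and with values of $\varphi$ a distance $\Delta>0$ apart. Take $S$ equally likely states. Each terminates with payoff law $\nu_+$ or $\nu_-$, chosen by an independent fair coin. The constant model $\nu_+$ satisfies Assumption 2.2.

If $N\le S/2$, at least half of the states are unvisited. Given the data and the estimate, each of them independently has error at least $\Delta/2$ with probability at least $1/2$. The inaccuracy therefore exceeds $\Delta/10$ with probability tending to one.

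**Order $S/\log S$ outside case (i).** Use Appendix A.4 with $D=1$ and $s=S-2n$ hidden states. Hidden state $i$ has a type $b_i$ and a single parent $u_{a_i,n}$. It has probability $p_i$ of being entered when its parent continues. Set $b_\mu(i)=\beta p_i$. Then Assumption 2.1 holds with $C=1$.

*Step 1: A prior with cancelling moments.* Let $\zeta=1/200$, $L=\lceil\log s\rceil$ and
$$y_j=\zeta^2/L+\zeta L\sin^2\{\pi j/(2L)\},\qquad j=0,\dots,2L-1.$$
Since $\sin\{\pi j/(2L)\}\ge j/L$ for $j\le L$, we have $\sum_{j\ne0}y_j^{-1}\le4L/\zeta=4\zeta/y_0$. Thus
$$B:=\frac{\sum_j(-1)^jy_j^{-1}}{\sum_jy_j^{-1}}\ge\frac{1-4\zeta}{1+4\zeta}\ge\frac12.$$

Draw $j$ with probability proportional to $y_j^{-2}$ and put $\lambda=y_j$. Draw a sign $c$ with $\mathbb E(c\mid j)=(-1)^j/(2B)$. Then
$$\mathbb E(c\lambda)=\tfrac12\mathbb E\lambda,\qquad \mathbb E\lambda^2\le2\zeta^2\,\mathbb E\lambda,\qquad \mathbb E(c\lambda^r)=0\quad(2\le r\le L+1).\tag{9}$$
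The middle relation follows from $\mathbb E\lambda^2/\mathbb E\lambda=2L/\sum_jy_j^{-1}\le2Ly_0$. For the last, $y_j^{r-2}$ is a trigonometric polynomial in $\pi j/L$ of degree below $L$. It is therefore orthogonal to $(-1)^j$.

Draw independent copies $(\lambda_i,c_i)$ and independent fair signs $a_i$. Put $b_i=\sigma a_ic_i$, and define
$$\Lambda_{ab}=\sum_i\lambda_i\mathbf 1(a_i=a,\,b_i=b),\qquad w_{ab}=\frac12+\frac{\sigma ab}4,\qquad p_i=\frac{w_{a_ib_i}\lambda_i}{\Lambda_{a_ib_i}}.$$
Whenever all four $\Lambda_{ab}$ are positive, this gives exactly the probability $3/4$ required in Appendix A.4.

Let $\bar N=s\,\mathbb E\lambda/2\ge\zeta^2s/(2L)$. By (9), $\mathbb E\Lambda_{ab}=\bar Nw_{ab}$ and
$$\sum_{a,b}\frac{\operatorname{Var}\Lambda_{ab}}{\bar Nw_{ab}}\le\frac{4s\,\mathbb E\lambda^2}{\bar N}\le16\zeta^2.\tag{10}$$
By Chebyshev's inequality, all four sums are positive with probability $1-o(1)$.

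*Step 2: Reduction to independent counts.* Give the statistician $\mathrm{Poisson}(\bar N)$ transitions. The numbers of transitions into and out of the hidden states are independent Poisson variables. Their means are $\bar Np_i$ times known constants that are at most one. All other transitions are independent of these, and their law does not involve $\sigma$ or the prior draw.

By thinning, the data can be simulated from the following experiment. For each $i$, observe two independent $\mathrm{Poisson}(\bar Np_i)$ counts $I_i$ and $O_i$. Also observe $a_i$ if $I_i\ge1$, and $b_i$ if $O_i\ge1$.

In the *ideal* experiment, the means are $\lambda_i$ instead. The squared total variation distance between Poisson vectors is at most the sum of squared differences of the square roots of their means. Given the prior draw, that sum is
$$2\sum_{a,b}\Big(\sqrt{\bar Nw_{ab}}-\sqrt{\Lambda_{ab}}\Big)^2\le2\sum_{a,b}\frac{(\Lambda_{ab}-\bar Nw_{ab})^2}{\bar Nw_{ab}}.$$
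By (10) and Jensen's inequality, the two experiments are within $6\zeta+o(1)$ in total variation under either hypothesis.

*Step 3: The ideal experiment hides $\sigma$.* Its observations are independent across $i$. Each of $a_i$ and $b_i$, taken alone, is a fair sign independent of $\lambda_i$. Outcomes with $I_i=0$ or $O_i=0$ thus have the same probability under both hypotheses.

For $v,v'\ge1$, the outcome $(I_i,O_i,a_i,b_i)=(v,v',a,b)$ has probability
$$\frac14\,\mathbb E\left\{e^{-2\lambda}\frac{\lambda^{v+v'}}{v!\,v'!}(1+\sigma abc)\right\}.$$
Expand the exponential, and use (9) together with $\lambda\le2\zeta L$. The total variation distance between the hypotheses, for one state, is at most
$$\sum_{r\ge2}\frac{4^r}{r!}|\mathbb E(c\lambda^r)|\le\sum_{r\ge L+2}\Big(\frac{8e\zeta L}r\Big)^r\le\sum_{r\ge L+2}e^{-2r}\le s^{-2}.$$
For all states together it is at most $1/s$.

*Step 4: Conclusion.* The two laws of the data are within $12\zeta+o(1)=0.06+o(1)$ in total variation. The two error probabilities of any test therefore sum to at least $0.94-o(1)$.

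Suppose an estimator reached accuracy $\epsilon<\beta\Delta$ with $N\le\bar N/2$. Applied to the first $N$ transitions, it would give a test whose errors sum to at most $1/2+o(1)$, a contradiction. Hence $N^*(S)>\zeta^2s/(4L)$ for large $S$. This completes the proof of Theorem 2.3. ∎

### A.6 Proofs Of Corollaries 2.4 And 2.6 And Remark 2.7

**Corollary 2.4.** The $\eta_{\mathcal V}$-distance between two marginal laws is at most $C\bar\eta_{\mathcal V}$. Case (i) therefore follows from Theorem 3.1 and (6). In the other cases, the lower bound is that of Appendix A.5, with $\mu_0=\delta_{u_{+,1}}$ and $C\ge1/\beta$.

For the upper bound, take a finite uniform net of the 1-Lipschitz functions that vanish at a fixed point of $K$. Lemma A.1, with $l=1$ and large $T$, estimates their marginal expectations to any fixed accuracy. A law that nearly matches all these estimates is close to the true marginal in $\mathbb W_1$. Now apply (6).

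**Corollary 2.6.** For the upper bound, apply Lemma A.1 to $F_\theta=\mathcal E\{\Upsilon_\theta(X),\hat\nu\}$, as in Appendix A.2. This works because $\mathcal E$ is bounded and Lipschitz in $\mathbb W_1$.

For the lower bound, Example 2.5 is the instance of Appendix A.4 with $n=D=1$, $z=0$ and $\alpha=\beta=1/4$. Use the particle model $\{\psi_k\circ\Upsilon_\pm\}$. Choosing the wrong candidate increases $\bar{\mathcal E}$ by
$$\frac12\cdot2\gamma\cdot\frac{25^2-23^2}{(48k)^2}=\frac\gamma{24k^2}.$$
A successful estimator would thus identify $\sigma$, and Appendix A.5 applies.

**Remark 2.7.** Replace $b_\mu$ by the normalized discounted occupancy measure started uniformly from $u_{\pm,1}$. The visible masses remain positive constants, and $b_\mu(i)$ remains a fixed multiple of $p_i$. So $C$ and $\epsilon_0$ remain independent of $S$, and the testing argument is unchanged.

For completeness, note that $\psi\{\mathcal T^\pi\Upsilon(i)\}=\psi(\nu_+)$ for every $\Upsilon$ and every hidden state $i$. If $\psi$ has $k$ coordinates, the maps taking this value at all hidden states form a class with $2nk$ parameters. This class depends on neither $\sigma$ nor the prior draw, so knowing it does not help the test. ∎

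## B PROOFS FOR SECTION 4

Both proofs use *paired layers*. A paired layer $\ell$ has $2s$ equally likely states $(i,v)$, with $i\le s$ and $v\in\{\pm1\}$. Independent fair signs $e_{\ell,i}$ are drawn once, and state $(i,v)$ has type $ve_{\ell,i}$. To enter the layer with type $b$, the process draws $i$ uniformly and moves to $(i,be_{\ell,i})$.

Two segments are *linked* if they use the same index in the same layer. A new segment is linked to a given one with probability at most $(m+1)/s$.

### B.1 Proof Of Theorem 4.1

Use Appendix A.4 with $D=mJ$ paired layers and $s=\lfloor(S-2n)/(2D)\rfloor$. The distribution $b_\mu$ is fixed, and Assumption 2.1 holds with $C=1/\beta$.

Call a segment *entering* if it passes from a visible state to layer 1. Call it *paying* if it terminates from layer $D$. Condition on the visible part of every segment and on the layers and indices it uses. The law of these variables does not depend on $\sigma$.

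Let $G$ be the event that no connected component of linked segments contains both an entering and a paying segment. On $G$, consider the components that contain an entering segment. Reverse the types of all their segments and all signs $e_{\ell,i}$ that they use.

This leaves every observed state and reward unchanged. The signs, and the types of segments starting in hidden layers, remain independent and fair. The types of entering segments acquire their law under $-\sigma$. So the data have the same conditional law on $G$ under both hypotheses.

Count termination from layer $D$ as reaching layer $D+1$. An entering segment reaches at most layer $m$, and each further link advances by at most $m$ layers. Failure of $G$ therefore requires a chain of at least $J+1$ distinct segments. Hence
$$\mathbb P(G^c)\le\sum_{r\ge J+1}N^r\Big(\frac{m+1}s\Big)^{r-1}\le\frac1{10}\qquad\text{if }N\le\frac{s^{J/(J+1)}}{20(m+1)}.$$
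At such sample sizes, no test of $\sigma$ has both errors at most $1/4$. Appendix A.4 gives the claim. The marginal version uses $\mu_0=\delta_{u_{+,1}}$. ∎

### B.2 Proof Of Theorem 4.2

The mean is 1-Lipschitz in $\mathbb W_1$. It suffices to prove the upper bound for the distribution and the lower bound for the mean.

**Upper bound.** Treat each segment as one transition with discount $\gamma^m$. The reward normalization and Assumption 2.1 are preserved. Apply Theorem 3.1 to the candidates $\psi_k\circ\Upsilon_\theta$, with $\mathcal V$ the space of all polynomials and $\varepsilon_{\rm app}=1/(2k)$. This gives $\epsilon_*\le5/\{2k(1-\gamma^m)\}$. The bound $\epsilon_*\le1$ is trivial.

**Lower bound for $\gamma^m<1/2$.** Apply the first argument of Appendix A.5 to $\delta_0$ and $\mathrm{Bernoulli}(1/(3k))$. It gives $\epsilon_*\ge1/(30k)$, which is enough in this case.

**Lower bound for $\gamma^m\ge1/2$.** Put $B=\lfloor1/(1-\gamma^m)\rfloor$ and $h=1/(3k)$. Take paired layers $t=1,\dots,Bm$, traversed downward. Group them into $B$ consecutive blocks of $m$ layers, numbered from the bottom. All non-terminal rewards are zero.

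A start state $u$ has data mass $1/2$ and enters the top layer with type $\sigma$. The remaining mass is uniform, so $C=4Bm$ suffices. Within a block, the process moves down and keeps its type. At the lowest layer $t$ of block $j$, a state of type $b$ does the following.

- With probability $v_j+bh/8$, it terminates and pays $\gamma^t$.
- With probability $3h-v_j-bh/8$, it terminates and pays 0.
- With probability $1-3h$, it enters the next block with its type reset to $\sigma$. For $j=1$, it terminates and pays 0 instead.

The numbers $v_j\in[h,2h]$ are chosen below and do not depend on $\sigma$. The return from a type-$b$ state in layer $t$ of block $j$ is either 0 or $\gamma^t$. The latter has probability
$$p_j^{\sigma,b}=(1-3h)\,p_{j-1}^{\sigma,\sigma}+v_j+bh/8,\qquad p_0^{\sigma,\sigma}=0.$$

*Realizability.* The quantiles of such a law change only when $p$ crosses a point $(2i-1)/(2k)$. All these points lie on the grid $h/2+h\mathbb Z$. Choose $v_j$ so that $(1-3h)p_{j-1}^{\sigma,\sigma}+v_j$ is at distance at least $h/4$ from the grid, for both values of $\sigma$. This is possible because two open arcs of length $h/2$ cannot cover a circle of length $h$.

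Under either hypothesis, the two types in each layer then have identical quantiles. So a two-element model, independent of the signs $e_{\ell,i}$, satisfies Assumption 2.2.

*Indistinguishability.* A segment that starts at $u$, or that undergoes a reset, ends before its next type-dependent payoff. Every observed payoff of this kind thus comes from the initial type of a segment, which is a fair sign.

With probability at least $1-N^2(m+1)/s$, no two segments are linked. On that event, the observed state signs are independent and fair, and the law of the data does not depend on $\sigma$. For any fixed $N$, the hypotheses become indistinguishable as $s\to\infty$.

*Separation.* The recursion gives
$$p_B^{+,+}-p_B^{-,-}=\frac1{12}\big\{1-(1-1/k)^B\big\}\ge\frac1{24}\min(1,B/k).$$
Since $\gamma^m\ge1/2$, we have $\gamma^{Bm+1}\ge1/8$ and $B\ge1/\{2(1-\gamma^m)\}$. The two possible means at $u$ therefore differ by at least
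$$\frac1{384}\min\left\{1,\frac1{k(1-\gamma^m)}\right\}.$$
As $b_\mu(u)=1/2$, an inaccuracy below a quarter of this gap would identify $\sigma$. This proves the lower bound. ∎
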